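\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{{\sf T}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
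\newtheorem{Assumption}{Assumption}

\title{Gaussian Equivalence for Non-convex Kernel Optimization\\ at Every Polynomial Scale, and Its Exact Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n\asymp d^\kappa$ uniform points on the sphere of $\RR^d$, the kernel matrix $\{f(\sqrt d\,x_i^\T x_j)/\sqrt n\}_{i\ne j}$ is known to have the limiting spectrum of a Wishart matrix plus an independent Gaussian Wigner matrix. We ask whether the two matrices also give the same maximum in quadratic programs with bounded variables, convex or not. For every $\kappa>0$, we prove that they do if the Gegenbauer coefficients of $f$ of degree at most $\kappa$ are nonpositive. This covers minimization with a positive definite kernel. If the first nonzero coefficient has degree $\kappa\ge2$ and is positive, the equivalence can fail, and we find the exact correction: an optimally chosen external field from the $\kappa$-th Wiener chaos. As consequences, we obtain the maximum cut of dense random geometric graphs up to $o(n^{3/2})$, and we show that the Gaussian model can underestimate the value of kernel $k$-means by an arbitrarily large factor.
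\end{abstract}

\section{Introduction}

Many kernel methods optimize a quadratic form in the kernel matrix over variables, one per data point, that range in a bounded set. Kernel $k$-means \cite{DGK04}, cuts of similarity graphs and the dual of the support vector machine are of this kind. The value of such a program is not a function of the eigenvalues of the matrix.

Yet it is the eigenvalues that are well understood in high dimension. When the sample size $n$ is proportional to the dimension $d$, their limiting law was found in \cite{CS13,DV13}. Lu and Yau \cite{LY22} reached $n\asymp d^\kappa$ and formulated an \emph{equivalence principle}: the polynomial components of the kernel behave like Gram matrices of independent Gaussian features. The spectral result was extended to other data distributions and to non-integer $\kappa$ in \cite{DLMY23}, and a principle of the same kind gives the risk of kernel ridge regression \cite{XHM22}.

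Beyond the spectrum, less is known. For $\kappa=1$, Sompolinsky \cite{Som86} predicted that a nonlinearity in the couplings of a Hopfield network acts as independent Gaussian noise. Universality of empirical risk minimization was proved for random features in the proportional regime in \cite{HL23}, and for possibly non-convex losses in \cite{MS22}, where the parameter is confined to directions in which the features are asymptotically Gaussian. For $\kappa=2$ there are results on matrix sensing \cite{XMZK25,NLS26}. Closest to ours is the work of Wen, Hu, Lu, Fan and Misiakiewicz \cite{WHL25} on empirical risk minimization with random features at quadratic scaling. They combine Lindeberg's method with limit theorems on Wiener chaos, and show that the few directions on which the labels depend must be kept non-Gaussian. On the combinatorial side, the universality theorems for spin glasses and cuts \cite{CH06,DMS17} concern independent couplings or classical random graphs.

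In this paper we treat arbitrary quadratic programs with bounded variables, at every $\kappa>0$. To our knowledge the validity of the equivalence principle for such programs was open. The matrix has about $n^2$ entries but only $nd$ degrees of freedom, and a non-convex program is free to search for directions in which the features are not Gaussian. We show that a sign decides the outcome. If the low-degree part of the kernel is repulsive, the search gains nothing (Theorem~\ref{thm:rep}). If the leading part has degree $\kappa$ and is attractive, the search can succeed even without labels, and a variational formula gives the exact gain (Theorem~\ref{thm:att}).

\medskip

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} explains the method and states the results, Section~\ref{sec:practice} applies them, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

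\medskip

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm of vectors and tensors, and the operator norm of matrices. $\|\A\|_{\infty\to r}$ is the norm from $\ell^\infty$ to $\ell^r$, and $\|X\|_r=(\EE|X|^r)^{1/r}$ for a random variable. Constants $C$ do not depend on $n,d$ and may change between lines. $\He_k$ is the monic Hermite polynomial. The \emph{$k$-th Wiener chaos} consists of the linear combinations of multivariate Hermite polynomials of total degree $k$ in finitely many independent standard Gaussians.

\section{Model and preliminaries}\label{sec:model}

\subsection{Basic setting}

Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere of $\RR^d$, and let
\[
\K=\big\{1_{i\ne j}\,f_d(\sqrt d\,x_i^\T x_j)/\sqrt n\big\}_{i,j=1}^n .
\]

\begin{Assumption}[Polynomial scaling]\label{ass:growth}
$n/d^\kappa\to c\in(0,\infty)$ for some real $\kappa>0$.
\end{Assumption}

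Fix $q\ge1$ and let $\BB$ be the unit ball of $\RR^q$. We identify a symmetric matrix $\A$ and a field $\bb\in(\RR^q)^n$ with the functions $\A[\sigma]=\sum_{i,j}\A_{ij}\sigma_i^\T\sigma_j$ and $\bb[\sigma]=\sum_ib_i^\T\sigma_i$ of $\sigma\in\BB^n$. For a function $H$ on $\BB^n$, define the \emph{value} and the \emph{free energy}
\[
\OPT_U(H)=\frac1n\sup_{\sigma\in\BB^n}\{H[\sigma]+U(\sigma)\},\qquad
F_\pi(H)=\frac1n\log\sum_\sigma\pi(\sigma)e^{H[\sigma]} .
\]
Here $U:\BB^n\to[-\infty,\infty)$ is any function with a finite supremum, so it can encode arbitrary constraints, and $\pi$ is any nonzero positive measure of finite support. Both may depend on $n$ in any way.

\subsection{Spherical harmonics}

Let $\HH_k$ be the space of traceless symmetric tensors of order $k$ on $\RR^d$. Its dimension is $N_k\sim d^k/k!$, and $\Pi_k$ denotes the orthogonal projection onto it. With $z\sim\mathcal N(0,\I_d)$ and $c_k^2=\EE\|z\|^{2k}/k!$, put $\phi_k(x)=c_k\Pi_kx^{\otimes k}$. We identify $T\in\HH_k$ with the spherical harmonic $T(x)=\langle T,\phi_k(x)\rangle$. Classically,
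\[
\EE[\phi_k(x)\phi_l(x)^\T]=1_{k=l}\I,\quad \|\phi_k(x)\|^2=N_k,\quad
\langle\phi_k(x),\phi_k(y)\rangle=\sqrt{N_k}\,P_k(\sqrt d\,x^\T y),
\]
where the Gegenbauer polynomials $P_k$ are orthonormal for the law of $\sqrt d\,x^\T y$ and converge to $\He_k/\sqrt{k!}$. For $x=z/\|z\|$,
\begin{equation}\label{eq:chaos}
\frac{\langle T,z^{\otimes k}\rangle}{\sqrt{k!}}=\frac{\|z\|^k}{(\EE\|z\|^{2k})^{1/2}}\;T(x).
\end{equation}
The left side lies in the $k$-th Wiener chaos. The prefactor on the right is independent of $x$ and tends to $1$ in $L^2$. Gaussian hypercontractivity \cite{NP12} therefore gives, for polynomials $P$ of bounded degree on the sphere,
\begin{equation}\label{eq:hyper}
\|P\|_4\le C\|P\|_2\quad\text{and hence}\quad\|P\|_2\le C\|P\|_1 .
\end{equation}

\begin{Assumption}\label{ass:f}
$f_d=\sum_{k\ge1}a_{k,d}P_k$, and $(a_{k,d})_k$ converges in $\ell^2$ to a sequence $(a_k)_k$.
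\end{Assumption}

This holds for any bounded measurable function after centering, the $a_k$ being its Hermite coefficients. Let $\bPhi_k$ be the matrix with rows $\phi_k(x_i)$. Then
\[
\K=\sum_{k\ge1}a_{k,d}\K_k,\qquad \K_k=\sqrt{N_k/n}\,(\bC_k-\I),\qquad \bC_k=\bPhi_k\bPhi_k^\T/N_k .
\]

\subsection{The Gaussian equivalent of $\K$}

If $\kappa$ is an integer, let $N=N_\kappa$ and $\theta=a_\kappa\lim\sqrt{n/N}$. Otherwise let $\theta=0$, and delete every term that carries a factor $\theta$. Define
\begin{equation}\label{eq:Ktilde}
\tilde\K=\frac\theta n(\bG\bG^\T-N\I)+\sqrt\nu\,\W,\qquad \nu=\sum_{k>\kappa}a_k^2 .
\end{equation}
The rows $g_i$ of $\bG$ are standard Gaussian vectors of $\HH_\kappa$. The matrix $\W$ is symmetric with zero diagonal and $\mathcal N(0,1/n)$ entries above it. All of these are independent of each other and of the data. The matrix \eqref{eq:Ktilde} is the spectral equivalent of $\K$ identified in \cite{LY22}; we will not use that result.

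\begin{Remark}[Repulsive Wishart terms]\label{rem:wishart}
Adding an independent centered matrix $\A\preceq\zeta\I$ raises $\OPT_U$ by at most $\zeta$ and, by Jensen's inequality, does not lower its mean. The change is thus at most $2\zeta$ in $L^1$. So when $a_{k,d}\le0$ for $k<\kappa$, including Wishart matrices for those degrees in \eqref{eq:Ktilde} would make no difference.
\end{Remark}

\section{Theoretical results}\label{sec:main}

We replace the data points by Gaussian ones, one at a time. A point $x$ interacts with the others through a polynomial in $x$ that depends on $\sigma$, and there are three steps. First, the components of degree above $\kappa$ are nearly Gaussian for \emph{every} $\sigma$. Second, this is false in degree $\kappa$, so we split the energy of that degree into a part whose gradient is always nearly Gaussian and a remainder described by $o(n)$ bits. Third, we show that a repulsive remainder vanishes, while an attractive one acts as an external field.

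\subsection{Flat and structured parts}

For $T\in\HH_k$, let $|T|_\flat$ be the largest operator norm of $T$ viewed as a $d^r\times d^{k-r}$ matrix, $1\le r<k$. For $k=1$ set $|T|_\flat=0$. We call $T$ \emph{flat} if $|T|_\flat$ is small. Flat tensors have small contractions, which is the criterion of \cite{NP05} for $T(x)$ to be nearly Gaussian.

\begin{Proposition}[High degrees are flat]\label{prop:flat}
Under Assumption~\ref{ass:growth}:
\begin{enumerate}
\item[(i)] $\EE\|\bPhi_k\|^{2t}\le C(n+N_k)^t$ for fixed $k\ge0$ and $t\ge1$.
\item[(ii)] $\EE\|\sum_{k>\kappa}\beta_k\K_k\|_{\infty\to2}^2\le Cn\sum_k\beta_k^2$ for all $\beta\in\ell^2$. In particular, $\EE\|\bC_k-\I\|_{\infty\to1}=o(n)$ for $k>\kappa$.
\item[(iii)] $\EE\sup_{\tau\in[-1,1]^n}\big|(nN_k)^{-1/2}\sum_i\tau_i\phi_k(x_i)\big|_\flat\to0$ for fixed $k>\kappa$.
\end{enumerate}
\end{Proposition}

For integer $\kappa$, consider the following elements of $\HH_\kappa^q$:
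\[
T_\sigma=\frac1n\sum_i\sigma_i\otimes\phi_\kappa(x_i),\qquad \tilde T_\sigma=\frac1n\sum_i\sigma_i\otimes g_i .
\]
Up to a common deterministic term, the energies of degree $\kappa$ in the two models are asymptotically $\theta n\|T_\sigma\|^2$ and $\theta n\|\tilde T_\sigma\|^2$.

Let $\kappa\ge2$. On $\HH_\kappa^q$ we use the norm $|T|_\flat=\max_{\omega\in\BB}|\omega^\T T|_\flat$ and its dual norm $|\cdot|_*$. The squared Euclidean distance from $T$ to the convex set $\{|\cdot|_\flat\le\eps\}$ is
\begin{equation}\label{eq:D}
D_\eps(T)=\max_M\big\{2\langle T,M\rangle-\|M\|^2-2\eps|M|_*\big\}.
\end{equation}
The maximizer $M_\eps(T)$ is $T$ minus its projection onto that set. We call it the \emph{structured part} of $T$. Decompositions into structured and pseudorandom parts are standard in combinatorics \cite{Gow10}, and one for Gaussian polynomials is given in \cite{DS14}. We need a version that is insensitive to any single data point, and obtain it by smoothing. With $g$ standard Gaussian in $\HH_\kappa^q$ and $\lambda=d^{1/4-\kappa/2}$, set
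\begin{gather*}
\bar D_\eps(T)=\EE_gD_\eps(T+\lambda g),\qquad \bar M_\eps=\tfrac12\nabla\bar D_\eps,\\
\bar R_\eps(T)=T-\bar M_\eps(T),\qquad \Psi_\eps(T)=\|T\|^2-\bar D_\eps(T).
\end{gather*}
Let $\mathcal E$ be the set of powers of two in $[(\log d)^{-2},(\log d)^{-1}]$, so that $|\mathcal E|\to\infty$.

\begin{Proposition}[Splitting of degree $\kappa$]\label{prop:split}
Uniformly in $\eps\in\mathcal E$ and $T\in\HH_\kappa^q$, for large $d$:
\begin{enumerate}
\item[(i)] $\bar M_\eps$ and $\bar R_\eps$ are odd and $1$-Lipschitz, $|\bar R_\eps(T)|_\flat\le\eps$, and $\langle\bar M_\eps(T),T\rangle\ge\|\bar M_\eps(T)\|^2$.
\item[(ii)] $0\le\bar D_\eps(T)-D_\eps(T)\le o(1)(1+\|T\|^2)$.
\item[(iii)] $\sum_{\eps\in\mathcal E}\eps|M_\eps(T)|_*\le\|T\|^2$ and $\sum_{\eps\in\mathcal E}\eps|\bar M_\eps(T)|_*\le2(1+\|T\|^2)$.
\item[(iv)] $r(T,v):=\langle\bar M_\eps(T+v/n)-\bar M_\eps(T),v\rangle$ lies in $[0,\|v\|^2/n]$. If $v=\omega\otimes\phi_\kappa(x_1)$ or $v=\omega\otimes g_1$ with $\omega\in\BB$, then $\EE\, r(T,v)\le o(1)(1+\|T\|^2)$.
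\end{enumerate}
\end{Proposition}

\subsection{Gaussian equivalence and its correction}

Fix an integer $k_*>\kappa$, and let $\J=\sum_{\kappa<k\le k_*}a_k\K_k$ and $\tilde\J=(\sum_{\kappa<k\le k_*}a_k^2)^{1/2}\W$. We call a symmetric matrix $\bL$ with zero diagonal \emph{repulsive} if it has two properties:
\begin{itemize}
\item each $\bL_{ij}$ is a deterministic linear combination of the $P_r(\sqrt d\,x_i^\T x_j)$, $1\le r<\kappa$;
\item $\bL[\sigma]\le\zeta n$ for all $\sigma\in\BB^n$ and all data, for a deterministic $\zeta\to0$.
\end{itemize}
An example is $\sum_{k<\kappa}a_{k,d}\K_k$ with $a_{k,d}\le0$, since $\K_k\succeq-\sqrt{N_k/n}\,\I$. The norm of $\bL$ may diverge, and $\bL$ depends on the same data as the other terms, so Remark~\ref{rem:wishart} does not apply to it.

\begin{Proposition}[Replacement]\label{prop:replace}
Let Assumption~\ref{ass:growth} hold, and let $\theta$ and the $a_k$ be any real constants, with $\theta=0$ if $\kappa$ is not an integer.
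\begin{enumerate}
\item[(a)] Let $\kappa\ge2$ be an integer. Let $\eps\in\mathcal E$ and $M_0\in\HH_\kappa^q$ be deterministic, with $\|M_0\|\le C$ and $\eps|M_0|_*\to0$. Put $b_i=2\theta M_0(x_i)$. Then
\[
\EE F_\pi\big(\theta n\Psi_\eps(T_\sigma)+\J+\bb\big)-\EE F_\pi\big(\theta n\Psi_\eps(\tilde T_\sigma)+\tilde\J+\bb\big)\to0 .
\]
\item[(b)] Let $\theta\le0$ or $\kappa=1$, and let $\bL$ be repulsive. Then
\[
\EE F_\pi\big(\theta n\|T_\sigma\|^2+\J+\bL\big)-\EE F_\pi\big(\theta n\|\tilde T_\sigma\|^2+\tilde\J\big)\to0 .
\]
\end{enumerate}
\end{Proposition}

Our first theorem also allows the program to depend on labels. For fixed $m\ge0$, let $\xi_i\in\RR^m$ collect the first $m$ coordinates of $x_i$, and let $\xi=(\xi_1,\dots,\xi_n)$.

\begin{Theorem}[Repulsive kernels]\label{thm:rep}
Let Assumptions~\ref{ass:growth}--\ref{ass:f} hold, with $a_{k,d}\le0$ for all $k\le\kappa$ and all large $d$. Then, for every deterministic $U$,
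\[
\OPT_U(\K)-\OPT_U(\tilde\K)\to0\quad\text{in probability.}
\]
If $U$ depends measurably on $\xi$ and on independent noise, the same holds with $\tilde\K+\K^\xi$ in place of $\tilde\K$, where $\K^\xi=\sum_{k\le\kappa}a_{k,d}\,\EE[\K_k\mid\xi]$.
\end{Theorem}

Let $\mathcal W_\kappa$ be the set of random vectors $M\in\RR^q$ whose coordinates lie in the $\kappa$-th Wiener chaos of a common Gaussian vector. Write $\bM$ for the field made of $n$ independent copies of $M$, independent of $\tilde\K$.

\begin{Theorem}[Attractive kernels]\label{thm:att}
Let Assumptions~\ref{ass:growth}--\ref{ass:f} hold with $\kappa\ge2$ an integer, $a_{k,d}=0$ for $k<\kappa$, and $a_\kappa>0$. Then, for every deterministic $U$,
\[
\OPT_U(\K)-\sup_{M\in\mathcal W_\kappa}\Big\{\EE\OPT_U(\tilde\K+2\theta\bM)-\theta\,\EE\|M\|^2\Big\}\to0\quad\text{in probability.}
\]
For $\kappa=1$, $\OPT_U(\K)-\OPT_U(\tilde\K)\to0$ in probability whatever the sign of $a_1$.
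\end{Theorem}

Taking $M=0$ shows that the Gaussian model is always a lower bound in the attractive case. It is exact if and only if $M=0$ is asymptotically optimal.

\begin{Remark}[Attractive degrees below $\kappa$]\label{rem:low}
If $a_k>0$ for some $k<\kappa$, the value is no longer of order one. Take $\sigma_i=\psi(x_i)$, where $\psi$ is the sign of the product of the first $k$ coordinates. Its harmonic components $\psi_l$ vanish for $l<k$ by symmetry, and correlating with that product gives $\|\psi_k\|_2^2\ge(2/\pi)^k-o(1)$. Hence
\[
\frac1n\EE\,\K[\sigma]=\frac{n-1}{\sqrt n}\sum_{l\ge k}\frac{a_{l,d}\|\psi_l\|_2^2}{\sqrt{N_l}}\asymp\sqrt{n/d^k}\to\infty .
\]
\end{Remark}

\section{Practical consequences: cuts, clustering and margins}\label{sec:practice}

Join $i$ and $j$ when $x_i^\T x_j$ exceeds the threshold that gives edge probability $p\in(0,1)$. Let $t$ be the $(1-p)$-quantile and $\varphi$ the density of the standard Gaussian, and put $\beta_k=\varphi(t)\He_{k-1}(t)/\sqrt{k!}$. Let $\mathsf P_*\approx0.7632$ be the Parisi constant, that is, the limit in probability of $\frac1{2n}\max_{\sigma\in\{\pm1\}^n}\W[\sigma]$ (see \cite{DMS17}).

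\begin{Corollary}[Maximum cut of random geometric graphs]\label{cor:cut}
Let Assumption~\ref{ass:growth} hold. Suppose that $\kappa$ is not an integer and $\beta_k>0$ for all $1\le k<\kappa$, or that $p=1/2$ and $1<\kappa<3$. Then
\[
\mathrm{MaxCut}=\frac{pn^2}4+\frac{\mathsf P_*}2\Big(p(1-p)-\sum_{1\le k<\kappa}\beta_k^2\Big)^{1/2}n^{3/2}+o_{\PP}(n^{3/2}).
\]
For $p=1/2$ and $\kappa>3$, $(\EE\,\mathrm{MaxCut}-n^2/8)/n^{3/2}\to\infty$.
\end{Corollary}

For any given non-integer $\kappa$, the hypothesis holds once $p$ is small enough. For $p=1/2$ there are three phases. The second-order term is that of an Erd\H{o}s--R\'enyi graph for $\kappa<1$, is smaller by the constant factor $\sqrt{1-2/\pi}$ throughout $1<\kappa<3$, and is of larger order for $\kappa>3$.

\medskip

Balanced kernel $k$-means with $q$ clusters maximizes $\K[\sigma]$ over the assignments $\sigma_i\in\{e_1,\dots,e_q\}$ that use each basis vector $n/q$ times. Let $U$ be $0$ on these assignments and $-\infty$ elsewhere.

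\begin{Corollary}[Failure for kernel $k$-means]\label{cor:kmeans}
Let Assumption~\ref{ass:growth} hold with $\kappa\ge2$ an integer, and let $f_d=P_\kappa$. There are $q_0,c_0>0$ depending only on $\kappa$ such that, if $q\ge q_0$ and $\theta\ge\sqrt q$, then with probability tending to one
\[
\OPT_U(\tilde\K)\le5\,\theta\,\frac{\log q}q,\qquad \OPT_U(\K)\ge c_0\,\theta\,\frac{(\log q)^\kappa}q .
\]
\end{Corollary}

A test for the presence of clusters that is calibrated on the Gaussian model would thus find clusters in pure noise.

\medskip

Finally, the dual of the soft-margin support vector machine maximizes $\sum_iy_i\sigma_i$ minus a kernel quadratic form, subject to $0\le y_i\sigma_i\le1$. A positive definite inner-product kernel has nonnegative Gegenbauer coefficients, so its negative meets the sign condition of Theorem~\ref{thm:rep}. Its constant part and its diagonal can be put into $U$. For kernels scaled as in Assumption~\ref{ass:f} and labels $y_i$ that depend on $\xi_i$, the optimal training objective is therefore that of $\tilde\K+\K^\xi$. This is a conditional Gaussian equivalence in the sense of \cite{WHL25}, for every $\kappa$.

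\section{Concluding remarks}\label{sec:conclusion}

The equivalence principle extends from eigenvalues to all bounded quadratic programs when the degrees up to $\kappa$ are repulsive. When the leading degree is $\kappa$ and is attractive, a single chaos-valued field accounts for the whole discrepancy.

We have not treated the mixed case in which $a_\kappa>0$ and some lower coefficient is negative; the maximum cut at $p=1/2$, $\kappa=3$ is an instance. We do not know whether $M=0$ is optimal for two balanced clusters. Our proofs are for spherical data and give no useful rate of convergence.

\appendix

\section{Proof of Proposition~\ref{prop:flat}}

\paragraph{Part (i).} The case $k=0$ is trivial. The main theorem of \cite{Tik18} implies the following. Let $X_1,\dots,X_{n'}$ be i.i.d.\ centered isotropic vectors in dimension $N'\le n'/2$, whose one-dimensional marginals have fourth moments at most $C$. Then $\|\sum_iX_iX_i^\T\|\le C'(n'+\max_i\|X_i\|^2)$ with probability at least $1-1/N'$.

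By \eqref{eq:hyper} this applies to $\phi_k$ with $n'=\max(n,2N_k)$. So $\|\bPhi_k\|^2\le C(n+N_k)$ outside an event of probability at most $1/d$. The matrix Chernoff bound \cite{Tro12} gives $\PP(\|\bPhi_k\|^2\ge u)\le N_k(en/u)^{u/N_k}$ for $u\ge n$, and hence $\EE\|\bPhi_k\|^{4t}\le C((n+N_k)\log d)^{2t}$. Cauchy--Schwarz on the exceptional event proves (i).

\paragraph{Part (ii).} We use a bound for general kernels.

\begin{Lemma}\label{lem:cut}
Let $\Delta(x,y)$ be a symmetric square-integrable kernel and $\A_{ij}=1_{i\ne j}\Delta(x_i,x_j)/\sqrt n$. Let $\mathcal T$ be $[-1,1]^n$ or the Euclidean ball of radius $\sqrt n$, and put $h_\tau=n^{-1/2}\sum_j\tau_j\Delta(\cdot,x_j)$. Then
\[
\EE\sup_{\tau\in\mathcal T}\Big(\frac1n\sum_i|(\A\tau)_i|\Big)^2\le C\,\EE\Delta^2+C\,\EE\sup_{\tau\in\mathcal T}\EE_xh_\tau(x)^2 .
\]
\end{Lemma}

\begin{proof}
For a uniformly random subset $I\subset[n]$ we have $\A=4\EE_I\A_{I\times I^c}$, where the block is padded with zeros. By convexity it suffices to bound $\sup_\tau\frac1n\sum_{i\in I}|h_\tau(x_i)|$ for fixed $I$, over $\tau\in\mathcal T$ supported on $I^c$.

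Condition on $(x_j)_{j\notin I}$. The mean of each sum is at most $(\EE_xh_\tau^2)^{1/2}$. By symmetrization and contraction \cite[Lemma~6.3, Theorem~4.12]{LT91}, the supremum of the centered sums has $L^2$ norm at most four times that of
\[
\sup_\tau\frac1n\Big|\sum_{i\in I}\epsilon_ih_\tau(x_i)\Big|\le\frac1n\Big(\sum_{j\notin I}\Big(\sum_{i\in I}\epsilon_i\Delta(x_i,x_j)\Big)^2\Big)^{1/2},
\]
where the $\epsilon_i$ are independent signs. The right side has second moment at most $\EE\Delta^2$.
\end{proof}

Take $\Delta=\sum_{k>\kappa}\beta_kP_k(\sqrt d\,x^\T y)$ and let $\mathcal T$ be the ball. By duality the left side of the lemma is $\EE\|\A\|_{\infty\to2}^2/n$. Also $\EE_xh_\tau^2=\frac1n\sum_k\beta_k^2\,\tau^\T\bC_k\tau\le\sum_k\beta_k^2\|\bC_k\|$. Finally $\sup_{k>\kappa}\EE\|\bC_k\|\le C$. For $k\le2\kappa$ this follows from (i), and for larger $k$ from $\EE\|\bC_k-\I\|_F^2\le n^2/N_k$. The last claim of (ii) holds because $\bC_k-\I=\sqrt{n/N_k}\,\K_k$.

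\paragraph{Part (iii).} Since $\HH_k\subset\HH_r\otimes\HH_{k-r}$, it suffices to test against $V\otimes V'$ with unit $V\in\HH_r$ and $V'\in\HH_{k-r}$. Up to the bounded factor $c_k/(c_rc_{k-r})$, the function $\langle\phi_k(x),V\otimes V'\rangle$ is the harmonic component of degree $k$ of $V(x)V'(x)$. This component equals $VV'-Q$, where $Q$ has degree at most $k-2$ and $\|Q\|_2\le\|VV'\|_2\le C$ by \eqref{eq:hyper}. By Cauchy--Schwarz,
\[
\Big|\sum_i\tau_i\langle\phi_k(x_i),V\otimes V'\rangle\Big|\le C\|\bPhi_r\|\|\bPhi_{k-r}\|+C\sqrt n\sum_{l\le k-2}\|\bPhi_l\| .
\]
After division by $\sqrt{nN_k}$, part (i) bounds the mean of the right side by $C(n/d^k+1/d+1/n)^{1/2}$, which tends to zero.\qed

\section{Proof of Proposition~\ref{prop:split}}

The function $D_\eps/2$ is convex and even, with $1$-Lipschitz gradient $M_\eps$. So $0\preceq\nabla M_\eps\preceq\I$ almost everywhere, and the same holds for $\bar M_\eps$. Moreover $\bar R_\eps(T)$ is the mean of the projections of $T+\lambda g$ onto $\{|\cdot|_\flat\le\eps\}$. This proves (i) and the range of $r$ in (iv).

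The vector $g$ is the projection of a tensor with i.i.d.\ Gaussian entries. Jensen's inequality and the usual bound on the norm of a Gaussian matrix give
\begin{equation}\label{eq:width}
\EE|g|_\flat\le Cd^{(\kappa-1)/2}.
\end{equation}
Let $\eps\ge\frac12(\log d)^{-2}$. Since $|\cdot|_\flat$ is $1$-Lipschitz, the event $\Omega=\{\lambda|g|_\flat\le d^{-1/8}\eps\}$ has probability at least $1-e^{-d}$ for large $d$. Since $\|M_\eps(T)\|\le\|T\|$, its complement contributes $o(1)(1+\|T\|^2)$ to each expectation below.

\emph{(ii).} The lower bound is Jensen's inequality. Let $R$ be the projection of $T$. On $\Omega$, the point $(1-d^{-1/8})R+\lambda g$ has flat norm at most $\eps$. Hence $D_\eps(T+\lambda g)^{1/2}\le D_\eps(T)^{1/2}+d^{-1/8}\|T\|$, which gives the upper bound.

\emph{(iii).} Inserting $M_\eps(T)$ in the formula \eqref{eq:D} for $D_{\eps/2}$ gives $\eps|M_\eps(T)|_*\le D_{\eps/2}(T)-D_\eps(T)$. Averaging gives the same inequality with bars. Both sums telescope, and we conclude with (ii) and $0\le D_\eps\le\|\cdot\|^2$.

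\emph{(iv).} Let $M=M_\eps(T+\lambda g)$. The maximum in \eqref{eq:D} is nonnegative, so on $\Omega$
\[
2(1-d^{-1/8})\eps|M|_*\le2\langle T,M\rangle-\|M\|^2\le\|T\|^2 .
\]
Gaussian integration by parts and \eqref{eq:width} now yield
\[
\tr\nabla\bar M_\eps(T)=\lambda^{-1}\EE\langle M,g\rangle\le Cd^{\kappa-3/4}\eps^{-1}(1+\|T\|^2)=o(n)(1+\|T\|^2).
\]
The laws of $\lambda g$ and $\lambda g+w$ are within $\|w\|/\lambda$ in total variation. Therefore $\|\nabla\bar M_\eps(T+w)-\nabla\bar M_\eps(T)\|\le\|w\|/\lambda$, and
\[
r(T,v)\le\frac1n\langle v,\nabla\bar M_\eps(T)v\rangle+\frac{\|v\|^3}{n^2\lambda}.
\]
To finish, use $\EE vv^\T\preceq\I$, $\EE\|v\|^3\le Cn^{3/2}$ and $\lambda\sqrt n\asymp d^{1/4}$.\qed

\section{Proof of Proposition~\ref{prop:replace}}

\subsection{Replacing one point}

Let $\nabla$ and $\Delta_{\mathbb S}$ be the gradient and Laplacian of the sphere. For centered polynomials put $\Gamma(P,P')=\nabla(-\Delta_{\mathbb S})^{-1}P\cdot\nabla P'$. Integration by parts gives $\EE\Gamma(P,P')=\EE PP'$ and, for smooth $G$,
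\begin{equation}\label{eq:ibp}
\EE[P\,G(Q_1,Q_2,\dots)]=\sum_a\EE[\partial_aG\;\Gamma(P,Q_a)].
\end{equation}

\begin{Lemma}\label{lem:gamma}
Let $T\in\HH_k$ and $T'\in\HH_{k'}$, with $k\ge k'\ge1$ fixed. Then $\Gamma(T,T')$ and $\Gamma(T',T)$ have standard deviation at most $C(|T|_\flat+\|T\|/d)\|T'\|$.
\end{Lemma}

\begin{proof}
Both are bounded multiples of $\nabla T\cdot\nabla T'/d$. With $T_a,T'_a$ the slices along the first index,
\[
\nabla T\cdot\nabla T'=kk'\big(c_kc_{k'}X(x)-T(x)T'(x)\big),\qquad X(x)=\sum_{a=1}^d\langle T_a,x^{\otimes(k-1)}\rangle\langle T'_a,x^{\otimes(k'-1)}\rangle .
\]
The term $TT'$ is controlled by \eqref{eq:hyper}. For Gaussian $z$, the product formula \cite[Theorem~2.7.10]{NP12} writes $X(z)$ as a combination, with bounded coefficients, of the multiple integrals of the contractions $T\otimes_rT'$, $1\le r\le k'$. The nonconstant terms have $r<k$, and for them $\|T\otimes_rT'\|\le|T|_\flat\|T'\|$. So $X(z)$ has standard deviation at most $C|T|_\flat\|T'\|$.

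The same then holds for $\EE[X(z)\mid x]=X(x)\,\EE\|z\|^{k+k'-2}$. It remains to note that $c_kc_{k'}\le Cd\,\EE\|z\|^{k+k'-2}$.
\end{proof}

Let $\mu$ be a probability measure on a finite set of configurations. Write $\mu[\cdot]$ for its mean and $\mu_Y$ for the probability measure proportional to $e^Y\mu$. For $B\ge1$, let $\chi$ be smooth, odd, nondecreasing and $1$-Lipschitz, equal to the identity on $[-B,B]$, with $|\chi|\le B+1$ and $\chi''$ bounded. Put
\[
\Lambda(Y)=\log\mu[e^Y],\qquad\Xi(Y)=\Lambda(\chi(Y)).
\]
Then $|\Xi|\le B+1$, $|\partial_\sigma\Xi|\le C_B\mu(\sigma)$ and $|\partial_\sigma\partial_{\sigma'}\Xi|\le C_B\mu(\sigma)(1_{\sigma=\sigma'}+\mu(\sigma'))$. Moreover
\begin{equation}\label{eq:trunc}
-\frac3B\,\mu[Y^2]\le\mu_{\chi(Y)}[Y-\chi(Y)]\le\Lambda(Y)-\Xi(Y)\le\mu_Y[Y-\chi(Y)]\le\frac1B\,\mu_Y[Y^2].
\end{equation}
The middle inequalities are the convexity of $\Lambda$. For the first one, $Y<\chi(Y)$ forces $\chi(Y)\le-B$, and there the density of $\mu_{\chi(Y)}$ with respect to $\mu$ is at most $e$.

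\begin{Lemma}\label{lem:one}
Let $\ell=\lceil\kappa\rceil$ and $\delta\ge1/d$. For each $\sigma$, let $h_\sigma,u_\sigma,L_\sigma$ be polynomials of a uniform point $x$ such that:
\begin{itemize}
\item the harmonic components of $h_\sigma$ have degrees in $[\ell,k_*]$ and flat norm at most $\delta$;
\item $u_\sigma\in\HH_\ell$, and $\|h_\sigma\|_2,\|u_\sigma\|_2\le C$;
\item $L_\sigma$ is any element of $\mathcal P=\HH_1\oplus\dots\oplus\HH_{\ell-1}$, of any size.
\end{itemize}
Let $\eta=\sum_\sigma\mu(\sigma)\max_{\sigma'}|\EE u_\sigma h_{\sigma'}|$.
\begin{enumerate}
\item[(i)] If $(Z_\sigma)$ is a centered Gaussian family independent of $x$, with covariances within $\delta$ of those of $(h_\sigma)$, then $|\EE\Xi(h+u)-\EE\Xi(Z+u)|\le C_B(\delta+\eta)$.
\item[(ii)] $\EE\Lambda(h+u+L)\ge\EE\Xi(h)-C/B-C_B(\delta+\eta)$.
\end{enumerate}
Part (ii) also holds when $L=0$ and $(h,u)$ is a centered Gaussian family with bounded variances.
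\end{Lemma}

\begin{proof}
(i) We interpolate as in \cite{NPV14}. By \eqref{eq:ibp}, the derivative of $\EE\Xi(\sqrt t\,h+\sqrt{1-t}\,Z+u)$ in $t$ is
\[
\frac12\sum_{\sigma,\sigma'}\EE\Big[\partial_\sigma\partial_{\sigma'}\Xi\cdot\big(\Gamma(h_\sigma,h_{\sigma'})-\EE Z_\sigma Z_{\sigma'}+t^{-1/2}\Gamma(h_\sigma,u_{\sigma'})\big)\Big].
\]
By Lemma~\ref{lem:gamma}, its modulus is at most $C_B(\delta+\eta)t^{-1/2}$.

(ii) Jensen's inequality gives $\EE\Lambda(h+u+L)\ge0$, so we may assume that $\delta$ is small in terms of $B$. Let $\rho_\sigma=\exp(\chi(h_\sigma)-\Xi(h))$, which lies in $[e^{-2B-2},e^{2B+2}]$. Its derivative in $h_{\sigma'}$ is at most $C_B(1_{\sigma=\sigma'}+\mu(\sigma'))$ in modulus. By \eqref{eq:ibp}, Lemma~\ref{lem:gamma} and \eqref{eq:hyper},
\[
|\EE\,\mu[\rho u]|\le C_B(\delta+\eta),\qquad|\EE\rho_\sigma P|\le C_B\delta\|P\|_1\quad\text{for all }P\in\mathcal P .
\]
We now make $\rho$ exactly orthogonal to $\mathcal P$, by the duality argument used for almost $k$-wise uniform distributions in \cite{OZ18}. The Hahn--Banach theorem gives functions $w_\sigma$ with $\|w_\sigma\|_\infty\le C_B\delta$ and $\rho_\sigma-w_\sigma\perp\mathcal P$. Since $\mu[\rho]=1$, we also have $\mu[w]\perp\mathcal P$. Thus $\rho'=\rho-w+\mu[w]$ satisfies $\mu[\rho']=1$, $\rho'\ge\rho/2$ and $\rho'_\sigma\perp\mathcal P$.

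The Gibbs variational principle gives $\Lambda(h+u+L)\ge\mu[\rho'(h+u+L-\log\rho')]$. The term in $L$ has expectation exactly zero. In the other terms, changing $\rho'$ back to $\rho$ costs at most $C_B\delta$. Finally,
\[
\mu[\rho(h-\log\rho)]=\Xi(h)+\mu_{\chi(h)}[h-\chi(h)]\ge\Xi(h)-3\mu[h^2]/B
\]
by \eqref{eq:trunc}. In the Gaussian case take $\rho'=\rho$ and use Gaussian integration by parts.
\end{proof}

\subsection{The interpolation}

In case (a) put $\bL=0$, and in case (b) put $\bb=0$. We drop the index $\eps$, which in case (b) is chosen later. If $\theta=0$, all terms involving the features of degree $\kappa$ are absent. If $\kappa=1$, set $\bar M=0$ and $\bar R(T)=T$.

\paragraph{Hybrid energies.} For $A\subset[n]$, let $\psi_i=\phi_\kappa(x_i)$ if $i\in A$ and $\psi_i=g_i$ otherwise, and let $T^A=\frac1n\sum_i\sigma_i\otimes\psi_i$. Define $H_A$ from the first energy of the statement by putting $T^A$ in place of $T_\sigma$ and, outside $A\times A$, the entries of $\tilde\J$ in place of those of $\J+\bL$. Then $H_{[n]}$ and $H_\emptyset$ are the two energies to be compared.

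Let $A$ contain each index independently with probability $s$, and let $\mathcal F(s)=\EE F_\pi(H_A)$. Let $j$ be an independent uniform index, and put $T^j=T^A-\sigma_j\otimes\psi_j/n$. Define $H^j$ from $H_A$ as follows: replace $T^A$ by $T^j$; delete $b_j$ and the matrix entries $(i,j),(j,i)$ with $i\in A\setminus\{j\}$; and add $\theta N\|\sigma_j\|^2/n$.

Let $\mu\propto e^{H^j}\pi$. This measure does not depend on $x_j$, on $g_j$, on $(\W_{ij})_{i\in A\setminus\{j\}}$, or on whether $j\in A$. We call the remaining randomness the \emph{cavity}. With $Y^+=H_{A\cup\{j\}}-H^j$ and $Y^-=H_{A\setminus\{j\}}-H^j$, differentiating in $s$ gives
\[
\mathcal F'(s)=\EE\Lambda(Y^+)-\EE\Lambda(Y^-).
\]

Put $v^+=\sigma_j\otimes\phi_\kappa(x_j)$, $v^-=\sigma_j\otimes g_j$ and $\tau_i=1_{i\in A\setminus\{j\}}\sigma_i^\T\sigma_j$. Then $Y^\pm=h^\pm+u^\pm+L^\pm+e^\pm$, where
\begin{align*}
h^+&=2\theta\langle\bar R(T^j),v^+\rangle+2(\J\tau)_j,& L^+&=2(\bL\tau)_j,\\
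h^-&=2\theta\langle\bar R(T^j),v^-\rangle+2(\tilde\J\tau)_j,& L^-&=0 .
\end{align*}
With $e_0=|\theta|\,\big|\|g_j\|^2-N\big|/n$, which tends to zero in $L^2$, the other terms are
\begin{align*}
\text{(a)}\quad&u^\pm=b_j^\T\sigma_j,&&|e^\pm|\le e_0+2|\theta|\,r(T^j,v^\pm),\\
\text{(b)}\quad&u^\pm=2\theta\langle\bar M(T^j),v^\pm\rangle,&&|e^\pm|\le e_0 .
\end{align*}
In (a) we used the convexity bound $0\le n(\bar D(T+v/n)-\bar D(T))-2\langle\bar M(T),v\rangle\le2r(T,v)$.

A symbol without a sign denotes the $+$ version if $j\in A$ and the $-$ version otherwise. Thus $\mu_Y$ is the Gibbs measure of $H_A$, which does not depend on $j$.

\paragraph{Second moments.} We claim that
\begin{equation}\label{eq:tight}
\EE\mu[X^2]+\EE\mu_Y[X^2]\le C\qquad\text{for }X\in\{h,u,e\}.
\end{equation}
Let $S=(\|\bPhi_\kappa\|+\|\bG\|)/\sqrt n$. It has bounded moments, and it bounds $\|T^A\|$, $\|T^j\|$ and $\|\psi_j\|/\sqrt n$. The claim for $e$, and for $u$ in case (a), is then immediate. For the other terms under $\mu$, condition on the cavity and use isotropy and Proposition~\ref{prop:flat}(i).

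Under $\mu_Y$, we average over $j$ for fixed $\sigma$. For $V\in\{\bar M,\bar R\}$, Proposition~\ref{prop:split}(i) gives $|\langle V(T^j),v\rangle|\le|\langle V(T^A),v\rangle|+S^2$, and the mean square of this over $j$ is at most $4S^4$. The terms in $\J$ and $\tilde\J$ have mean square at most $C\|\J\|_{\infty\to2}^2/n+C\|\W\|^2$. Proposition~\ref{prop:flat}(ii) now gives \eqref{eq:tight}.

Consequently, the same bounds hold for the signed versions, with constants $C/s$ and $C/(1-s)$. We have $\mu[Y^\pm]\le\Lambda(Y^\pm)\le\mu_{Y^\pm}[Y^\pm]$, and $h^\pm,u^\pm,L^\pm$ are centered given the cavity. So $\mathcal F'(s)\ge-C/\sqrt{1-s}$, and $\mathcal F'(s)\le C/\sqrt s$ when $\bL=0$.

By Fatou's lemma, it suffices to prove for each fixed $s\in(0,1)$ that
\begin{equation}\label{eq:goal}
\liminf\mathcal F'(s)\ge0,\qquad\text{and}\qquad\limsup\mathcal F'(s)\le0\ \text{ when }\bL=0 .
\end{equation}
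Indeed, the upper bound for general $\bL$ then follows from $\bL[\sigma]\le\zeta n$. Below we let $n\to\infty$ first and $B\to\infty$ afterwards.

\paragraph{Applying Lemma~\ref{lem:one}.} Given the cavity, $h^-$ is Gaussian and independent of $x_j$. Its covariances differ from those of $h^+$ by at most $\frac4n\sum_{\kappa<k\le k_*}a_k^2\|\bC_k-\I\|_{\infty\to1}$. The components of $h^+$ are flat, uniformly in $\sigma$, by Propositions~\ref{prop:flat}(iii) and~\ref{prop:split}(i). The proof of Proposition~\ref{prop:flat}(i) shows that $S\le C$ with probability tending to one.

Hence the hypotheses of Lemma~\ref{lem:one} hold with $Z=h^-$ and some deterministic $\delta\to0$, on a cavity event of probability tending to one. The complement of this event contributes $o(1)$, because $\Xi$ is bounded and $\Lambda(h^\pm+u^\pm+L^\pm)$ has nonnegative conditional mean. Finally, $|\langle\omega^\T M,\omega'^\T R\rangle|\le|M|_*|R|_\flat$ for $\omega,\omega'\in\BB$. Therefore
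\[
\eta\le4\theta^2\eps|M_0|_*\ \text{ in case (a)},\qquad\eta\le4\theta^2\mu\big[\eps|\bar M(T^j)|_*\big]\ \text{ in case (b)}.
\]

\paragraph{Case (a).} Proposition~\ref{prop:split}(iv) gives $\EE\mu[|e^\pm|]\to0$. By \eqref{eq:trunc} and \eqref{eq:tight},
\[
\EE\Lambda(Y^\pm)=\EE\Xi(h^\pm+u^\pm)+O(1/B)+o(1).
\]
Since $\eta\to0$, Lemma~\ref{lem:one}(i) proves \eqref{eq:goal}.

\paragraph{Case (b): the structured part vanishes.} Here $\mu$ does not depend on $\eps$. By Proposition~\ref{prop:split}(iii) we can choose $\eps\in\mathcal E$, depending on $n$ and $s$, with $\EE\eta\le C/|\mathcal E|\to0$. (If $\theta=0$ or $\kappa=1$, then $u=0$ and $\eta=0$.) Lemma~\ref{lem:one}(ii) then gives
\begin{equation}\label{eq:jensen}
\EE\Lambda(Y^\pm)\ge\EE\Xi(h^\pm)-C/B-o(1).
\end{equation}
We claim that
\begin{equation}\label{eq:uzero}
\EE\mu[|u^\pm|]\to0 .
\end{equation}
Only the case $\theta<0$, $\kappa\ge2$ needs proof. Averaging over $j$ gives $\frac1n\sum_jL=\frac2n\bL[(1_{i\in A}\sigma_i)_i]\le2\zeta$, so $\EE\mu_Y[L]\le2\zeta$.

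Consider the two joint laws of all the randomness and $\sigma$ in which $\sigma$ is drawn from $\mu$ and from $\mu_Y$. The sum of their two relative entropies is $\EE\mu_Y[Y]-\EE\mu[Y]$. This is at most $C$, by \eqref{eq:tight}, $\EE\mu_Y[L]\le2\zeta$ and $\EE\mu[L]=0$. So an event whose probability vanishes under one law has vanishing probability under the other. Convergence to zero in mean therefore passes between the two laws for nonnegative variables bounded by $C(1+S^2)$. In particular, Proposition~\ref{prop:split}(iv) gives $\EE\mu_Y[r(T^j,v)]\to0$.

By convexity, $\mu_Y[Y-\chi(h)]\ge\Lambda(Y)-\Xi(h)$. Take expectations, and use \eqref{eq:jensen} and $\EE\mu_Y[h-\chi(h)]\le C/B$. This yields
\[
\liminf\EE\mu_Y[u]\ge0 .
\]
On the other hand, $u=2\theta\langle\bar M(T^A),v\rangle-2\theta r(T^j,v)$, and the average of $v$ over $j$ is $T^A$. By Proposition~\ref{prop:split}(i) and $\theta<0$,
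\[
\EE\mu_Y[u]=2\theta\,\EE\mu_Y\big[\langle\bar M(T^A),T^A\rangle\big]+o(1)\le-2|\theta|\,\EE\mu_Y\big[\|\bar M(T^A)\|^2\big]+o(1).
\]
Hence $\EE\mu_Y[\|\bar M(T^A)\|^2]\to0$. Since $\|T^A-T^j\|\le S/\sqrt n$, the same holds for $T^j$. Passing to the other law gives $\EE\mu[\|\bar M(T^j)\|^2]\to0$, and \eqref{eq:uzero} follows by isotropy.

\paragraph{Case (b): conclusion.} By \eqref{eq:trunc}, \eqref{eq:tight} and \eqref{eq:uzero}, $\EE\Lambda(Y^-)=\EE\Xi(h^-)+O(1/B)+o(1)$. The same holds for the $+$ versions when $\bL=0$, and \eqref{eq:jensen} gives the lower bound for every $\bL$. Lemma~\ref{lem:one}(i) with $u=0$ gives $\EE\Xi(h^+)-\EE\Xi(h^-)\to0$. This proves \eqref{eq:goal}.\qed

\section{Proofs of Theorems~\ref{thm:rep} and~\ref{thm:att}}

\subsection{Three reductions}

\paragraph{Truncation.} Let $\K_*=\frac\theta n(\bPhi_\kappa\bPhi_\kappa^\T-N\I)+\J$ and $\tilde\K_*=\frac\theta n(\bG\bG^\T-N\I)+\tilde\J$. Adding a matrix $\A$ changes $\OPT_U$ by at most $q\|\A\|_{\infty\to1}/n$. By Proposition~\ref{prop:flat}, both $\A=\sum_{k\ge\kappa}a_{k,d}\K_k-\K_*$ and $\A=\tilde\K-\tilde\K_*$ satisfy
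\[
\limsup\frac1n\EE\|\A\|_{\infty\to1}\le C\Big(\sum_{k>k_*}a_k^2\Big)^{1/2}.
\]
We may thus work with a fixed $k_*$ and let $k_*\to\infty$ at the end. Note that
\[
\K_*[\sigma]=\theta n\|T_\sigma\|^2+\J[\sigma]-\frac{\theta N}n\sum_i\|\sigma_i\|^2,
\]
and likewise for $\tilde\K_*$. The last term is deterministic, and we absorb it into $\pi$. Additive constants cancel from all comparisons, so we may assume that $\sup U=0$ and that $\pi$ has mass one.

\paragraph{Zero temperature.} Partition $\BB^n$ into at most $(C/\delta)^{qn}$ cells, within each of which every $\sigma_i$ varies by at most $\delta$. In each cell where $U\not\equiv-\infty$, pick a point at which $U$ is within $1$ of its supremum on the cell, and give it the weight $\pi(\sigma)=e^{\beta U(\sigma)}$. For $H=\A+\bb$,
\begin{equation}\label{eq:zero}
-\frac{q\log(C/\delta)}\beta\le\OPT_U(H)-\frac{F_\pi(\beta H)}\beta\le\frac{C\delta}n\Big(\|\A\|_{\infty\to1}+\sum_i\|b_i\|\Big)+\frac1n .
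\end{equation}
We use this with $n\to\infty$, then $\beta\to\infty$, then $\delta\to0$. The lower bound does not involve the norm of $\A$.

\paragraph{Concentration.}

\begin{Lemma}\label{lem:conc}
Let $X$ have $n$ independent coordinates, and let $\EE Q(X)^2\le C$. Consider $e^{o(n)}$ functions $F_a$ with $|F_a|\le Q$. Suppose that $|F_a(X)-F_a(X')|\le(Q(X)+Q(X'))\sqrt\delta$ whenever $X$ and $X'$ differ in at most $\delta n$ coordinates. Then $\EE\max_a|F_a-\EE F_a|\to0$.
\end{Lemma}

\begin{proof}
Let $m_a$ be a median of $F_a$, so $|m_a|\le C$. For large $Q_0$, the sets $\{Q\le Q_0,F_a\le m_a\}$ and $\{Q\le Q_0,F_a\ge m_a\}$ have probability at least $1/4$. By \cite[Proposition~2.1.1]{Tal95}, the Hamming distance from $X$ to such a set exceeds $\delta n$ with probability at most $4e^{-\delta^2n}$. A union bound gives
\[
\EE\max_a|F_a-m_a|\le2Q_0\sqrt\delta+\EE[(Q+C)1_{Q>Q_0}]+o(1).
\]
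Let $\delta\to0$ and then $Q_0\to\infty$.
\end{proof}

If a symmetric $\A$ vanishes outside $\delta n$ rows and the corresponding columns, then $|\A[\sigma]|\le2q\sqrt{\delta n}\,\|\A\|_{\infty\to2}$. So the lemma applies to $\OPT_U(\K_*)$, with $Q=C\|\K_*\|_{\infty\to2}/\sqrt n$. It applies in the same way to $\OPT_U(\tilde\K_*)$, the $i$-th coordinate being $(g_i,(\W_{ij})_{j<i})$.

\subsection{Proof of Theorem~\ref{thm:rep}}

Let $\bL$ be repulsive. Proposition~\ref{prop:replace}(b) and \eqref{eq:zero} give
\[
\EE\OPT_U(\K_*+\bL)\ge\EE\OPT_U(\tilde\K_*)-o(1),\qquad\EE\OPT_U(\K_*)=\EE\OPT_U(\tilde\K_*)+o(1).
\]
Also $\OPT_U(\K_*+\bL)\le\OPT_U(\K_*)+\zeta$ pointwise. Together with Lemma~\ref{lem:conc}, this yields
\begin{equation}\label{eq:L1}
\EE\big|\OPT_U(\K_*+\bL)-\OPT_U(\tilde\K_*)\big|\to0 .
\end{equation}
Taking $\bL=\sum_{k<\kappa}a_{k,d}\K_k$ proves the first claim. The same argument proves the case $\kappa=1$ of Theorem~\ref{thm:att}. Since \eqref{eq:L1} holds along arbitrary sequences, it is uniform in $U$, and in $\bL$ for a given sequence $\zeta\to0$.

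\paragraph{Labels.} Write $x_i=(\xi_i,\gamma_ix_i')$ with $\gamma_i=(1-\|\xi_i\|^2)^{1/2}$. The $x_i'$ are uniform on the sphere of dimension $d'=d-m$ and independent of $\xi$, and $\min_i\gamma_i\to1$ in probability. Primes denote objects built in $\RR^{d'}$ from the $x_i'$. Expanding a polynomial of degree $k$ in $x_i'^\T x_j'$, we have
\[
P_k(\sqrt d\,x_i^\T x_j)=\sum_{r=0}^k\alpha_{k,r}(\xi_i,\xi_j)\,P'_r(\sqrt{d'}\,x_i'^\T x_j').
\]
The coefficients have three properties. Comparing leading terms, $\alpha_{k,k}(\xi_i,\xi_j)$ is $\gamma_i^k\gamma_j^k$ times a constant that tends to $1$. Integrating against a harmonic of degree $r$ in both primed variables shows that each $\alpha_{k,r}$ is a positive semidefinite kernel. On the diagonal, $\sum_r\alpha_{k,r}(\xi_i,\xi_i)\sqrt{N_r'}=\sqrt{N_k}$. We sort the terms of $\K$ of degree $k\le k_*$ into four groups.

\emph{Terms with $k\le\kappa$ and $r=0$.} They form $\K^\xi$, which we absorb into $U$.

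\emph{Terms with $k\le\kappa$ and $1\le r<\kappa$.} Call their sum $\bL$. With its diagonal restored, it is negative semidefinite by Schur's product theorem. The restored diagonal entries depend only on $\xi$. Those of degree $k<\kappa$ have modulus at most $C\sqrt{N_k/n}$, and those of degree $\kappa$ at most $C(\sqrt{N_\kappa}-\alpha_{\kappa,\kappa}(\xi_i,\xi_i)\sqrt{N'_\kappa})/\sqrt n$. Both bounds tend to zero in probability, uniformly in $i$. So $\bL$ is repulsive given $\xi$, on an event of probability tending to one.

\emph{The term $k=r=\kappa$.} It differs from $a_{\kappa,d}\K'_\kappa$ by $o_\PP(1)$ in operator norm.

\emph{Terms with $k>\kappa$.} Apply Lemma~\ref{lem:cut} with the cube to the kernel $\Delta$ of $\K_k-\K_k'$. We have $\EE\Delta^2=2-2\EE\alpha_{k,k}\to0$ and
\[
\EE_xh_\tau^2=\frac1n\big(\tau^\T\bC_k\tau+\tau^\T\bC_k'\tau-2\hat\tau^\T\bC_k'\tau\big),\qquad\hat\tau_i=\tau_i\,\EE_{\xi_0}\alpha_{k,k}(\xi_0,\xi_i),
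\]
where $\xi_0$ is an independent copy of $\xi_1$. By Proposition~\ref{prop:flat}(ii), the supremum over the cube tends to zero in mean. Hence $\EE\|\K_k-\K_k'\|_{\infty\to1}=o(n)$.

Now condition on $\xi$ and $U$, and apply \eqref{eq:L1} in $\RR^{d'}$. The resulting Wishart matrix has $N_\kappa'=N-o(n)$ columns. Since $\theta\le0$, Remark~\ref{rem:wishart} restores the missing ones.\qed

\subsection{Proof of Theorem~\ref{thm:att}}

Put $\mathcal V(M)=\EE F_\pi(\tilde\K_*+2\theta\bM)-\theta\EE\|M\|^2$. The field changes the mean free energy, or the mean value, by at most $2\theta\EE\|M\|$. So both suprema may be restricted to $\EE\|M\|^2\le4$. By \eqref{eq:zero} and Lemma~\ref{lem:conc}, it suffices to prove
\[
\EE F_\pi(\K_*)=\sup_{M\in\mathcal W_\kappa}\mathcal V(M)+o(1).
\]
Write $F_{\eps,M_0}$ and $\tilde F_{\eps,M_0}$ for the two free energies of Proposition~\ref{prop:replace}(a), each with $\theta\|M_0\|^2$ subtracted. The field there satisfies $\bb[\sigma]=2\theta n\langle T_\sigma,M_0\rangle$.

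\paragraph{Upper bound.} With probability tending to one, $\sup_\sigma\|T_\sigma\|\le C_0$ for a constant $C_0$. Put $\eta=C_0^2/|\mathcal E|\to0$. On this event, Proposition~\ref{prop:split}(iii) gives for each $\sigma$ an $\eps\in\mathcal E$ such that $M_\eps(T_\sigma)$ lies in
\[
\mathcal M_\eps=\{M:\|M\|\le C_0,\ \eps|M|_*\le\eta\}.
\]
By \eqref{eq:width}, this set has Gaussian width at most $C\eta\,d^{(\kappa-1)/2}/\eps$. Sudakov's inequality \cite[Theorem~3.18]{LT91} gives a deterministic $\eta$-net $\mathcal N_\eps\subset\mathcal M_\eps$ with $\log|\mathcal N_\eps|\le Cd^{\kappa-1}\log^4d=o(n)$.

By \eqref{eq:D} and Proposition~\ref{prop:split}(ii), uniformly in $\sigma$ on the same event,
\[
\|T_\sigma\|^2\le\max_{\eps\in\mathcal E,\,M_0\in\mathcal N_\eps}\big\{\Psi_\eps(T_\sigma)+2\langle T_\sigma,M_0\rangle-\|M_0\|^2\big\}+o(1).
\]
Since $\theta>0$ and there are $e^{o(n)}$ pairs $(\eps,M_0)$, this gives $F_\pi(\K_*)\le\max F_{\eps,M_0}+o(1)$.

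Lemma~\ref{lem:conc} applies to the family $F_{\eps,M_0}$ with $Q=C(1+\|\bPhi_\kappa\|^2/n+\|\J\|_{\infty\to2}/\sqrt n)$. Indeed $\|\nabla\Psi_\eps(T)\|\le2\|T\|$, and any $\delta n$ points contribute at most $\|\bPhi_\kappa\|\sqrt{\delta/n}$ to $T_\sigma$. The same $Q$ controls the exceptional event. Proposition~\ref{prop:replace}(a) now gives
\[
\EE F_\pi(\K_*)\le\max\EE F_{\eps,M_0}+o(1)\le\max\EE\tilde F_{\eps,M_0}+o(1).
\]
Finally $\Psi_\eps\le\|\cdot\|^2$. By \eqref{eq:chaos}, $M_0(x)$ is within $o(1)$ in $L^2$ of an element of $\mathcal W_\kappa$ with the same norm. So the right side is at most $\sup\mathcal V+o(1)$.

\paragraph{Lower bound.} The elements of $\mathcal W_\kappa$ with $\EE\|M\|^2\le4$ have bounded fourth moments, so their laws are totally bounded for the quadratic Wasserstein distance. On this set $\mathcal V$ is Lipschitz for that distance, uniformly in $n$ and $\pi$. It therefore suffices to treat one fixed $M$.

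Represent $M$ isometrically by a $q$-tuple $\mathsf M$ of symmetric tensors supported on finitely many coordinates, and let $M_0=\Pi_\kappa\mathsf M$. Each entry of a tensor is bounded by its flat norm, so $|M_0|_*\le C$.

We check that $\|M_0-\mathsf M\|\to0$. Among symmetric tensors, the orthogonal complement of $\HH_\kappa$ consists of the $\mathrm{Sym}(\I\otimes V)$ with $V$ symmetric of order $\kappa-2$. The square $\|\mathrm{Sym}(\I\otimes V)\|^2$ is an average over permutations of terms equal to $d\|V\|^2$, $\|V\|^2$ or $\|\tr V\|^2$, so it is at least $d\|V\|^2/\kappa!$. The inner product of $\mathrm{Sym}(\I\otimes V)$ with each component of $\mathsf M$ is at most $C\|V\|$. Thus $\|M_0-\math M\|=O(d^{-1/2})$, and by \eqref{eq:chaos} $M_0(x)$ converges to $M$ in $L^2$.

Take any $\eps\in\mathcal E$. From \eqref{eq:D} and $\bar D_\eps\ge D_\eps$,
\[
\|T\|^2\ge\Psi_\eps(T)+2\langle T,M_0\rangle-\|M_0\|^2-C\eps .
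\]
Proposition~\ref{prop:replace}(a) gives $\EE F_\pi(\K_*)\ge\EE\tilde F_{\eps,M_0}-o(1)$. Let $\tilde\mu$ be the Gibbs measure of $\tilde\K_*+\bb$. By Jensen's inequality,
\[
\EE\tilde F_{\eps,M_0}\ge\mathcal V(M)-\theta\,\EE\tilde\mu[\bar D_\eps(\tilde T_\sigma)]-o(1).
\]
Applying one Haar rotation of $\HH_\kappa$ to all the $g_i$ changes neither their law nor $\tilde\mu$. So for $\sigma$ drawn from $\tilde\mu$, each component of $\tilde T_\sigma$ has a uniform direction, independent of its norm. By \eqref{eq:width}, $\EE\tilde\mu[|\tilde T_\sigma|_\flat]\le Cd^{-1/2}=o(\eps)$. Hence $D_\eps(\tilde T_\sigma)=0$ with probability tending to one. Proposition~\ref{prop:split}(ii) and $\|\tilde T_\sigma\|\le\|\bG\|/\sqrt n$ then give $\EE\tilde\mu[\bar D_\eps(\tilde T_\sigma)]\to0$.\qed

\section{Proofs of the corollaries}

\paragraph{Corollary~\ref{cor:cut}.} Let $f_d$ be $p$ minus the edge indicator. Assumption~\ref{ass:f} holds with $a_k=-\beta_k$ and $\sum_ka_k^2=p(1-p)$. In the first case, $a_{k,d}<0$ for $k<\kappa$ and large $d$. In the second, $a_{1,d}<0$, and $a_{2,d}=0$ by parity. In both cases Theorem~\ref{thm:rep} applies with $\theta=0$.

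If $E$ is the number of edges, the cut defined by $\sigma\in\{\pm1\}^n$ has size
\[
\frac E2+\frac{pn}4+\frac{\sqrt n}4\big(\K[\sigma]+U(\sigma)\big),\qquad U(\sigma)=-\frac p{\sqrt n}\Big(\sum_i\sigma_i\Big)^2 .
\]
The edges are pairwise independent, so $E=pn^2/2+O_\PP(n)$. Set $U=-\infty$ outside $\{\pm1\}^n$. By sign symmetry, the maximizer of $\W[\sigma]$ on $\{\pm1\}^n$ is uniformly distributed up to a global sign, so $U=O_\PP(\sqrt n)$ there. As $U\le0$, we get $\OPT_U(\tilde\K)\to2\mathsf P_*\sqrt\nu$, which gives the formula.

For $p=1/2$ we have $a_3>0$. If $\kappa>3$, the cut of Remark~\ref{rem:low} with $k=3$ has $\EE\,\K[\sigma]/n\to\infty$ and $\EE U(\sigma)=-p\sqrt n$.\qed

\paragraph{Corollary~\ref{cor:kmeans}.} Here $\nu=0$ and $n/N\to\theta^2$. For a fixed balanced assignment, $\tilde T_\sigma$ has $qN$ independent $\mathcal N(0,1/(qn))$ coordinates. Gaussian concentration and a union bound over at most $q^n$ assignments give
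\[
\OPT_U(\tilde\K)\le\theta\Big(\frac1\theta+\sqrt{\frac{2\log q}q}\Big)^2-\frac1\theta+o_\PP(1).
\]
This is at most $4\theta\log q/q+o_\PP(1)$ when $q\ge8$ and $\theta\ge\sqrt q$.

In Theorem~\ref{thm:att}, take $M=t(X_1,\dots,X_q)$ with $t>0$ and $X_a=\He_\kappa(z_a)/\sqrt{\kappa!}$, for independent standard Gaussians $z_a$. Assign each point to the largest coordinate of its copy of $M$, and then move $O_\PP(\sqrt n)$ points to balance the clusters. By Cauchy--Schwarz, the moves change the mean of $\bM[\sigma]$ by $o(n)$. This assignment is independent of the centered matrix $\tilde\K$. So the supremum in Theorem~\ref{thm:att} is at least
\[
\theta\max_{t>0}\big\{2t\,\EE\max_aX_a-qt^2\big\}-o(1)=\frac\theta q\big(\EE\max_aX_a\big)^2-o(1).
\]
Finally, $\sqrt{\kappa!}\,\EE\max_aX_a\ge\EE\He_\kappa(\max_az_a)\sim(2\log q)^{\kappa/2}$ as $q\to\infty$.\qed

\end{document}
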